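\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\ints}{\mathbf{Z}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\DeclareMathOperator{\RIP}{RIP}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Restricted Isometry for Coded Aperture Keyed Exposure Imaging via the Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Harmany, Marcia, and Willett that coded aperture keyed exposure (CAKE) sensing matrices have the Restricted Isometry Property (RIP). The proof rests on one observation: in the inner product of two columns, no mask element enters more than two terms. The Cauchy--Schwarz inequality then lets us average out the mask elements one at a time. All entries of the Gram matrix are treated by the same calculation, no sum is partitioned, and no concentration or eigenvalue theorem is invoked. The argument covers every sub-Gaussian mask distribution and every fixed subsampling pattern. For binary masks it improves the original exponent by a factor of four.
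\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing guarantees that a sparse scene can be recovered from few linear measurements, provided the measurements nearly preserve the energy of sparse vectors \cite{CandesTao,Candes}. In a camera, the optics dictate which measurements are available. The Coded Aperture Keyed Exposure (CAKE) architecture of Harmany, Marcia, and Willett \cite{HMW} convolves each video frame with its own random mask and accumulates several coded frames on a coarse detector. Their main theorem states that the resulting matrix has the Restricted Isometry Property (RIP) with high probability.

The obstacle in proving this is that all detector elements see the same masks, so the rows of the matrix are dependent. The proof in \cite{HMW} works out where the dependencies occur and then divides the affected sums into groups of independent terms. We show that both steps can be omitted. It is enough to count how often a mask element is used.

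\subsection{Problem Formulation}

We index the $n=n_1n_2$ pixels of a frame by the group $\Gamma=\ints_{n_1}\times\ints_{n_2}$. During one exposure, the frames $f_1,\ldots,f_B\in\reals^\Gamma$ are circularly convolved with masks $h_1,\ldots,h_B\in\reals^\Gamma$, summed, and read out on a fixed set $\Omega\subseteq\Gamma$ of $m$ pixels. In \cite{HMW}, $\Omega$ is a regular grid with one pixel in each $d_1\times d_2$ block; here it is arbitrary. Stacking the frames into $f\in\reals^{nB}$, the noiseless measurements are
\begin{equation*}
[Af]_l=\sum_{t=1}^B[f_t*h_t]_l,\qquad l\in\Omega.
\end{equation*}
We write $[h_t]_k=\xi_{t,k}/\sqrt m$ and call the $\xi_{t,k}$ the \emph{mask variables}. The $m\times nB$ matrix $A=[A_1\cdots A_B]$ then has entries
\begin{equation}\label{eq:A}
A_{l,(t,k)}=\xi_{t,\,l-k}/\sqrt m .
\end{equation}
We need only one feature of \eqref{eq:A}: \emph{no mask variable occurs twice in the same row or twice in the same column.}

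\subsection{Contributions}

We prove the CAKE theorem \cite[Theorem~2]{HMW} from first principles. The proof includes the uniform and Gaussian masks that \cite{HMW} mentions without proof, and it gives better constants for the binary masks treated there.

The plan of bounding every entry of the Gram matrix and taking a union bound comes from \cite{Haupt,HMW}. Our one lemma is a special case of an inequality of Finner \cite{Finner}, and we include its few-line proof. What we add is the observation that this lemma replaces the whole analysis of dependencies. We are not aware of an earlier use of it for convolutional sensing matrices.

\subsection{Organization of the Paper}

Section~\ref{sec:background} recalls the RIP and the relevant work on dependent sums. Section~\ref{sec:cake} states the theorem and compares our argument with earlier ones. Appendix~\ref{app:proof} contains the entire proof. Appendix~\ref{app:delta}, which the proof does not use, settles a point about the constants in the original statement.

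\section{Background}
\label{sec:background}

\subsection{Compressed Sensing}

A vector is $s$-sparse if at most $s$ of its entries are nonzero.

\begin{definition}[Restricted Isometry Property \cite{CandesTao}]
For $\delta\in(0,1)$, the matrix $A$ is $\RIP(s,\delta)$ if every $s$-sparse $f$ obeys
\begin{equation*}
\bigl|\,\|Af\|_2^2-\|f\|_2^2\,\bigr|\le\delta\|f\|_2^2 .
\end{equation*}
\end{definition}

When $A$ is $\RIP(2s,\delta)$ with $\delta<\sqrt2-1$, $\ell_1$ minimization stably recovers all $s$-sparse scenes \cite{Candes}.

\subsection{Sums with Shared Variables}

Consider a sum whose terms are functions of independent variables, with each variable entering at most $k$ terms. For Boolean terms, Gavinsky et al.~\cite{Gavinsky} showed that the Chernoff bound survives with its exponent divided by $k$. Such bounds also follow from Finner's generalization of H\"older's inequality \cite{Finner}; see \cite{Wang,Pelekis}. We take this second route. In our setting $k=2$, so H\"older's inequality reduces to Cauchy--Schwarz.

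\section{Restricted Isometry of CAKE Sensing}
\label{sec:cake}

We assume that the mask variables are independent and that, for some constant $K>0$, each of them satisfies
\begin{equation}\label{eq:subg}
\expect\,\xi=0,\qquad \expect\,\xi^2=1,\qquad \expect\,e^{\xi^2/K}\le2 .
\end{equation}
Since $e^x\ge1+x$, this forces $K\ge1$. The last condition is the usual definition of a sub-Gaussian variable. It covers all the distributions named in \cite{HMW}: one may take $K=1/\log2$ for \emph{binary} masks ($\xi=\pm1$ with equal probability), $K=3/\log2$ for uniform masks, and $K=8/3$ for Gaussian masks. Logarithms are natural.

\begin{theorem}[RIP for CAKE Sensing]\label{thm:cake}
Let $A$ be the matrix \eqref{eq:A}, with independent mask variables satisfying \eqref{eq:subg}. Put $c=1/(8K^2)$, or $c=1/4$ if the masks are binary. For every $s\ge1$ and $\delta\in(0,1)$, the probability that $A$ is $\RIP(s,\delta)$ is greater than
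\begin{equation}\label{eq:prob}
1-2n^2B^2e^{-c\delta^2m/s^2}.
\end{equation}
In particular, it is greater than $1-2/(nB)$ whenever
\begin{equation*}
m\ge(3/c)\,\delta^{-2}s^2\log(nB).
\end{equation*}
\end{theorem}

This is \cite[Theorem~2]{HMW} with $c_1=3/c$ and $c_2=c\delta^2$. For binary masks we obtain $c_1=12$ and $c_2=\delta^2/4$, in place of $48$ and $\delta^2/16$. The statement in \cite{HMW} calls $c_2$ absolute, while its proof requires $c_2\le\delta^2/16$. The word must be read as ``independent of $m$, $n$, $B$, and $s$'': Appendix~\ref{app:delta} shows that the statement is false if $c_2$ may not depend on $\delta$.

The first RIP results for random Toeplitz matrices \cite{Bajwa} and their block versions \cite{Sebert} color a dependency graph on the rows, and in general require on the order of $s^3\log n$ measurements. Haupt et al.~\cite{Haupt} reached $s^2\log n$ by combining Ger\v{s}gorin's theorem with a partition of each dependent sum into sums of independent terms. The proof in \cite{HMW} adapts their method. It sorts the Gram entries into four types, according to frame indices and residues modulo $d_1$ and $d_2$, halves the sums of the dependent type, and applies Hoeffding's inequality. With circular convolution the halving is delicate, because the terms can form odd cycles such as $\xi_1\xi_2+\xi_2\xi_3+\xi_3\xi_1$. For Gaussian masks no two of these three terms are independent, so two groups do not suffice. Our proof never has to examine such configurations.

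One can also avoid partitions by calling on a general concentration theorem. Rauhut \cite{Rauhut} uses decoupling and Khintchine's inequality for binary circulant matrices, at the cost of an extra logarithm. The bounded differences inequality applies to the Gram entries, but only for bounded masks. The Hanson--Wright inequality \cite{RV} covers all of \eqref{eq:subg}. Its most elementary proof known to us, due to Ziemann \cite{Ziemann}, also proceeds one variable at a time, but it needs a comparison with Gaussian variables, a diagonalization, and a separate estimate for the diagonal terms. The argument in Appendix~\ref{app:proof} needs none of these and is shorter than the proof of that inequality alone.

Finally, chaining methods give a better dependence on $s$ for partial random circulant matrices: on the order of $\delta^{-2}s\log^2s\,\log^2n$ measurements suffice \cite{KMR}. Those proofs are considerably longer, and we do not recover that bound.

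\section{Conclusions}

The RIP for CAKE sensing follows from the absence of repeated variables within rows and within columns. The row condition makes the expected Gram matrix equal to the identity. The column condition limits the cost of dependence to a factor of two in the exponent. Since nothing else about convolution is used, the same proof applies to subsampled Toeplitz and Hankel matrices, in any number of dimensions, and to concatenations of independent matrices of these kinds.

\appendices

\section{Proof of the Restricted Isometry Bound}
\label{app:proof}

We begin with the case of Finner's inequality \cite{Finner} that we need, proved in the standard way.

\begin{lemma}\label{lem:cs}
Let $F_1,\ldots,F_m$ be nonnegative integrable functions of independent random variables $\xi_1,\ldots,\xi_r$. If each $\xi_j$ is an argument of at most two of the $F_l$, then
\begin{equation*}
\expect\prod_l\sqrt{F_l}\le\prod_l\sqrt{\expect F_l}.
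\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $\expect_j$ denote averaging over $\xi_j$ alone. At most two factors depend on $\xi_j$, so the Cauchy--Schwarz inequality gives
\begin{equation*}
\expect_j\prod_l\sqrt{F_l}\le\prod_l\sqrt{\expect_jF_l}.
\end{equation*}
The functions $\expect_jF_l$ again satisfy the hypothesis, so we can apply this for $j=1,\ldots,r$ in turn.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cake}]
Let $\Delta=A^\top A-I$ and $\epsilon=\delta/s$. Put $v=K^2$, or $v=1/2$ for binary masks, so that $c=1/(8v)$, and let $\lambda=\pm\epsilon/(2v)$. Fix two columns $p$ and $q$, possibly equal, and write
\begin{equation*}
m\Delta_{p,q}=\sum_{l\in\Omega}(W_l-I_{p,q}),\qquad W_l=mA_{l,p}A_{l,q}.
\end{equation*}
Each $W_l$ is a product $\xi\xi'$ of mask variables. No variable repeats in a row, so $\expect W_l=I_{p,q}$. No variable repeats in a column, so each one enters at most two of the $W_l$.

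A single term obeys the familiar estimate
\begin{equation}\label{eq:one}
\expect\,e^{\lambda(W_l-I_{p,q})}\le e^{v\lambda^2}.
\end{equation}
For binary masks the left side is at most $\cosh\lambda\le e^{\lambda^2/2}$. For general masks $|\lambda|K\le1$, so comparing power series gives
\begin{equation*}
e^{\lambda W_l}\le1+\lambda W_l+K^2\lambda^2\bigl(e^{|W_l|/K}-1\bigr).
\end{equation*}
As $|W_l|\le(\xi^2+\xi'^2)/2$, convexity and \eqref{eq:subg} yield $\expect\,e^{|W_l|/K}\le2$. Hence $\expect\,e^{\lambda W_l}\le1+\lambda I_{p,q}+K^2\lambda^2$, and \eqref{eq:one} follows from $1+x\le e^x$.

Lemma~\ref{lem:cs}, applied to $F_l=e^{\lambda(W_l-I_{p,q})}$, now gives
\begin{equation*}
\expect\,e^{\lambda m\Delta_{p,q}/2}\le e^{mv\lambda^2/2}.
\end{equation*}
By Markov's inequality, in the form $\prob(X>a)<\expect X/a$ for positive $X$ and $a$, we have for either sign
\begin{equation*}
\prob(\pm\Delta_{p,q}>\epsilon)<e^{mv\lambda^2/2-m|\lambda|\epsilon/2}=e^{-cm\epsilon^2}.
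\end{equation*}
There are $2n^2B^2$ choices of $p$, $q$, and the sign. So with probability greater than \eqref{eq:prob}, all entries of $\Delta$ have magnitude at most $\epsilon$. In that event every $s$-sparse $f$ satisfies
\begin{equation*}
\bigl|\,\|Af\|_2^2-\|f\|_2^2\,\bigr|=|f^\top\Delta f|\le\epsilon\|f\|_1^2\le\epsilon s\|f\|_2^2 .
\end{equation*}
Since $\epsilon s=\delta$, this is $\RIP(s,\delta)$. The last claim follows by inserting the lower bound on $m$ into \eqref{eq:prob}.
\end{IEEEproof}

\section{Dependence of the Exponent on $\delta$}
\label{app:delta}

Suppose that there were constants $c_1,c_2>0$, independent of $\delta$, for which $m\ge c_1\delta^{-2}s^2\log(nB)$ implied a failure probability of at most $2n^2B^2e^{-c_2m/s^2}$. Take binary masks with $B=s=d_1=d_2=2$, so that $n=4m$, and fix $0<\delta<\min(1,c_2/4)$. The condition on $m$ holds for all large $m$, and the supposed bound is $128m^2e^{-c_2m/4}$.

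Choose columns $p$ and $q$ from different frames. The $W_l$ are then independent uniform signs, and the indicator vector $f$ of $\{p,q\}$ has
\begin{equation*}
\frac{\|Af\|_2^2}{\|f\|_2^2}=1+\frac1m\sum_{l\in\Omega}W_l .
\end{equation*}
Thus $\RIP(2,\delta)$ fails if the first $\lfloor\delta m\rfloor+1$ signs are positive and the remaining ones have a nonnegative sum. This has probability at least $2^{-\delta m-2}$, which exceeds $128m^2e^{-c_2m/4}$ for large $m$, a contradiction.

\end{document}
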